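# Soft Policy Optimization with Local Action Variance Is an Interior-Point Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Gu and Liu (2019) proposed two changes to on-policy reinforcement learning: an entropy reward in the value backup, and a state-dependent ("local") action variance. We prove that together they form an interior-point method. Consider a discounted MDP with actions in $\mathbb R^d$, bounded optimal actions, and a return that is concave and Lipschitz in the action sequence. With a geometrically decreasing temperature, soft TRPO finds a Gaussian policy that is $\varepsilon$-optimal at every state in
$$\tilde O\big(d^{3/4}/\sqrt{1-\gamma}\big)$$
updates. Soft natural policy gradient does so in $\tilde O(d^{7/4}/\sqrt{1-\gamma})$ updates. The accuracy and the Lipschitz constant enter only through logarithms, and the state space does not enter at all. No smoothness or strong concavity is assumed.

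Both ingredients are needed. With a global variance, soft TRPO can take $\Omega(1/\varepsilon)$ updates under every temperature schedule. Without entropy, TRPO can take $\varepsilon^{-1/8+o(1)}$ updates, and exact policy iteration can take $\Omega(1/(1-\gamma))$.

## 1 Introduction

Most continuous control is learned with Gaussian policies. Liu, Gu and Liu (2019) derived soft versions of the usual on-policy algorithms from a soft policy gradient theorem. They also replaced the global action variance by a local one, and reported that this change cooperates with entropy regularization. They gave no convergence theory. We ask what the combination achieves that neither part achieves alone.

Existing theory does not answer this, for three reasons.

- The linear rates for natural policy gradient and mirror descent (Cen et al., 2022; Lan, 2023) allow arbitrary action distributions. Gaussians are not closed under those updates.
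- Results for continuous actions need more structure or give slower rates. Linear convergence is known for linear-quadratic control (Fazel et al., 2018). For general smooth MDPs, Zhu, Gao and Li (2026) obtain $O(1/\varepsilon)$ iterations for a nonparametric Wasserstein update, with a constant that depends on a log-Sobolev inequality.
- The general linear rates cost $1/(1-\gamma)$ iterations per digit of accuracy. For unregularized mirror descent this is unavoidable when there are many states (Johnson et al., 2023).

In this paper we show that the entropy acts as a barrier, the local covariance as its metric, and the temperature as the parameter of a central path. We work with concave MDPs, the setting of multistage stochastic convex optimization. The objective there is not concave in the policy, and the action values of the iterates need not be concave either. To our knowledge, ours is the first bound for Gaussian policy optimization on this class that is polylogarithmic in $1/\varepsilon$, and the first that is sublinear in the horizon.

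The square root of the horizon comes from two facts. Lowering the temperature by a fraction $\Delta$ costs only order $\Delta^2/(1-\gamma)$. Near the central path, the updates contract at a rate, and in a neighborhood, that depend on $\gamma$ only through logarithms. By comparison, the region of fast local convergence in Cen et al. (2022) shrinks polynomially with $1-\gamma$.

Several ideas are borrowed. The outer scheme is short-step path following (Nesterov and Nemirovskii, 1994), which Abernethy and Hazan (2016) connected to annealing of Gibbs measures. Abdolmaleki et al. (2015) combined Gaussian trust regions with decreasing entropy, and our local coordinates follow Glasmachers et al. (2010). With one state our objective is that of Gaussian variational inference, whose concavity is due to Challis and Barber (2013). For recent convergence results in that case, see Kumar et al. (2025), arXiv:2612.16109 and arXiv:2612.39859. Inequality (6) extends to changes of covariance a Hessian stability property that Jambulapati et al. (2024) proved for shifts. Section 3.4 adapts the total-variance idea of Azar et al. (2013).

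## 2 Background

### 2.1 Concave MDP

States lie in a standard Borel space, actions lie in $\mathbb R^d$, and $\gamma\in[0,1)$. The dynamics are $s_{t+1}=F(s_t,a_t,\omega_t)$ with i.i.d. noise $\omega_t$. We write $P$ for the transition operator. The agent has its own i.i.d. noise $\xi_t\sim N(0,I)$. All maps are Borel.

An *action process* is a sequence $\mathbf a=(a_t)$ in which $a_t$ is a function of $(\omega_{<t},\xi_{\le t})$ and $\sup_t\mathbb E|a_t|<\infty$. Its return from $s$ is $J_s(\mathbf a)=\mathbb E\sum_t\gamma^tr(s_t,a_t)$, which we assume converges absolutely. The MDP is **concave** if, for every $s$:

- **(C1)** $J_s$ is concave.
- **(C2)** $|J_s(\mathbf a)-J_s(\mathbf a')|\le L\,\mathbb E\sum_t\gamma^t|a_t-a_t'|$.
- **(C3)** $v^*(s)=\sup J_s$ is attained by one stationary deterministic policy, whose actions have norm at most $R$.

For example, take $s'=A_\omega s+B_\omega a+b_\omega$ with bounded coefficients and $\|A_\omega\|\le1$, and any concave Lipschitz reward. Then (C1) and (C2) hold. A compact convex action constraint can be imposed by subtracting a large multiple of the distance to it, and this gives (C3).

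We may assume $|r(s,a)|\le L|a|$. To see this, put $u(s)=J_s(\mathbf 0)$ and replace $r$ by $r+\gamma Pu-u$. The new reward equals $J_s(a,0,0,\dots)-J_s(\mathbf 0)$. By truncation and (C2), the new return is $J_s-u(s)$. Value gaps and the updates below are unchanged.

### 2.2 Maximum Entropy Reinforcement Learning

For $\theta=N(\mu,CC^\top)$ we measure entropy relative to the standard Gaussian:
$$H(\theta)=-\mathrm{KL}(\theta\|N(0,I))=\log|\det C|-\tfrac12\big(|\mu|^2+\|C\|_F^2-d\big).$$
This is differential entropy with a quadratic action penalty, which keeps the objective bounded. A *policy* assigns a Gaussian $\pi(s)$ to each state, with $H(\pi(s))$ bounded. At temperature $\alpha$,
$$v^\pi_\alpha(s)=\mathbb E\sum_t\gamma^t\big[r(s_t,a_t)+\alpha H(\pi(s_t))\big],\qquad q^\pi_\alpha=r+\gamma Pv^\pi_\alpha .$$

For $\alpha>0$, the Bellman operator that maximizes over Gaussians is a contraction on bounded functions. Its maximum is attained, by continuity and coercivity. This gives optimal values $v^*_\alpha,q^*_\alpha$ and an optimal policy $\pi_\alpha$. We call $\alpha\mapsto\pi_\alpha$ the *central path*, and write
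$$\operatorname{gap}_\alpha(\pi)=\sup_s\big(v^*_\alpha(s)-v^\pi_\alpha(s)\big).$$

A *Gaussian control* is a process $a_t=\mu_t+C_t\xi_t$, where $\mu_t$ and the symmetric matrix $C_t\succ0$ are functions of the past, and $\mu_t,C_t,C_t^{-1}$ are uniformly bounded. By the usual verification argument, $v^*_\alpha(s)$ is the largest regularized return of a Gaussian control. Likewise $q^*_\alpha(s,a)$ is the largest one with $a_0=a$ fixed and the first entropy term omitted.

The regularized return is jointly concave in $(\mu_t,C_t)_t$. Hence (C1) and (C2) imply that
$$q^*_\alpha(s,\cdot)\ \text{ is concave and $L$-Lipschitz.}\tag{1}$$

### 2.3 Policy Gradient

Around $\theta=N(\mu,CC^\top)$ we use coordinates $z=(m,U)$, with $U$ symmetric and $I+U\succ0$:
$$\theta_z=N\big(\mu+Cm,\;C(I+U)^2C^\top\big).$$
Every nondegenerate Gaussian has this form. Write $|z|^2=|m|^2+\|U\|_F^2$. The Fisher norm at $\theta$ is $\|z\|^2=|m|^2+2\|U\|_F^2$. The formula for the KL divergence of Gaussians gives
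$$\mathrm{KL}(\theta_z\|\theta)\ge\tfrac12|z|^2,\qquad\quad \mathrm{KL}(\theta\|\theta_z)\le4|z|^2\ \text{ if }|z|\le\tfrac1{10}.\tag{2}$$

Let $Y$ be a function of $a=\mu+C\xi$. The natural gradient of $\mathbb E_{\theta_z}Y$ at $z=0$, and its bound from Bessel's inequality, are
$$g[Y]=\big(\mathbb E[Y\xi],\ \tfrac12\mathbb E[Y(\xi\xi^\top-I)]\big),\qquad\|g[Y]\|^2\le\operatorname{Var}_\theta Y.\tag{3}$$

The soft surrogate of $\pi$ at $s$ is $\Psi_s(\theta)=\mathbb E_\theta\,q^\pi_\alpha(s,\cdot)+\alpha H(\theta)$. We study two updates $\pi\to\pi^+$. Each is applied at every state, with a tolerance $\tau$.

**Soft TRPO (STRPO).** Choose $\pi^+(s)$ to maximize $\Psi_s(\theta)$ up to $\tau$, subject to $\mathrm{KL}(\theta\|\pi(s))\le1/100$.

**Soft natural policy gradient (SNPG).** The natural gradient of $\Psi_s$ at $\pi(s)$ is
$$g=g\Big[q^\pi_\alpha(s,\cdot)-\alpha\log\frac{d\pi(s)}{dN(0,I)}\Big].$$
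This is the statewise term of the soft policy gradient theorem, in the Fisher metric. Take any $\hat g$ with $\|\hat g-g\|^2\le2\alpha\kappa\tau$, where $\kappa$ is fixed below. Set $\pi^+(s)=\pi(s)_z$ with $z=\hat g/(\alpha\kappa)$.

By (3), SNPG only needs a critic with mean-square error $2\alpha\kappa\tau$ under $\pi(s)$ at each state. Our tolerances will be inverse polynomial in the problem parameters.

## 3 The Soft Path-Following Theorem

Fix $0<\varepsilon\le L$ and put
$$\nu=\frac{2d+R^2}{1-\gamma},\qquad\Lambda=1+4\log\frac{3L\nu}{\varepsilon},\qquad\kappa=10^6\sqrt d\,\Lambda^3,\qquad\eta=\frac1{200\kappa}.$$
The algorithm only uses temperatures $\alpha\ge\varepsilon^2/(8L\nu^2)$. For these, $\Lambda\ge1+2\log(1+L/\alpha)$, and we assume this in Sections 3.2–3.4. We derive four lemmas and then assemble the theorem.

### 3.1 Lowering the Temperature

Fix an initial state, and let $x=(\mu_t,C_t)$ be the control generated by $\pi_\alpha$. Let $y=(\mu'_t,C'_t)$ be any bounded control on the same noise, where we allow $C_t'\succeq0$. Compare $x$ with $x+u(y-x)$, use (C1), and let $u\downarrow0$. Optimality of $x$ gives
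$$J_s(y)-J_s(x)\le\alpha\,\mathbb E\sum_t\gamma^t\Big[\langle x_t,y_t-x_t\rangle-\operatorname{tr}(C_t^{-1}C_t')+d\Big].\tag{4}$$

First take $y$ to be the optimal deterministic control. The left side is nonnegative, and the bracket is at most $R^2/2+d-|x_t|^2/2$. Therefore $\mathbb E\sum_t\gamma^t|x_t|^2\le\nu$.

Next let $\beta=(1\pm\Delta)\alpha$ with $0\le\Delta\le1/2$, and take $y$ to be the control of $\pi_\beta$. Let $\ell_i>0$ be the eigenvalues of $C_t^{-1}C_t'$. Add the entropy terms at temperature $\beta$ to (4). Then $v^*_\beta-v^{\pi_\alpha}_\beta$ is at most the expected discounted sum of
$$(\alpha-\beta)\langle x_t,y_t-x_t\rangle-\frac\beta2|y_t-x_t|^2+\sum_{i=1}^d\big[\beta\log\ell_i-\alpha(\ell_i-1)\big].$$
The first two terms total at most $(\alpha-\beta)^2|x_t|^2/(2\beta)\le\alpha\Delta^2|x_t|^2$. Each term of the sum is at most $\beta\log(\beta/\alpha)-\beta+\alpha\le\alpha\Delta^2$. Hence
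$$v^*_\beta-v_\beta^{\pi_\alpha}\le\tfrac32\alpha\nu\Delta^2.$$

The value of a fixed policy is affine in the temperature. Summing over the two choices of $\beta$, we get for any $\pi$
$$\sum_\beta(v^*_\beta-v^\pi_\beta)=2(v^*_\alpha-v^\pi_\alpha)+\sum_\beta(v^*_\beta-v^{\pi_\alpha}_\beta).$$
Both terms on the left are nonnegative, so we have proved the following.

**Lemma 1.** *For every policy $\pi$ and $0\le\Delta\le1/2$,*
$$\operatorname{gap}_{(1-\Delta)\alpha}(\pi)\le2\operatorname{gap}_\alpha(\pi)+3\alpha\nu\Delta^2 .$$

### 3.2 Entropy as a Barrier

Fix $s$ and $\alpha$, and let $\theta^*=\pi_\alpha(s)$ have covariance $\Sigma^*$. Define the one-step gap
$$G(\theta)=v^*_\alpha(s)-\mathbb E_\theta\,q^*_\alpha(s,\cdot)-\alpha H(\theta)\ \ge0 .$$
Put $f(a)=|a|^2/2-q_\alpha^*(s,a)/\alpha$, which is convex by (1). Up to a constant, $G/\alpha=\mathbb E_\theta f-\frac12\log\det\Sigma$, where $\Sigma$ is the covariance of $\theta$. In particular, $z\mapsto G(\theta_z)$ is convex for every base point $\theta$.

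Let $K(\theta)=\nabla_\mu^2\,\mathbb E_\theta f$ and $M=L/\alpha$. By (1) and Gaussian integration by parts,
$$I\preceq K(\theta)\preceq\big(1+M\|\Sigma^{-1/2}\|_{\rm op}\big)I.\tag{5}$$
Stationarity gives $K(\theta^*)=(\Sigma^*)^{-1}$. So (5) yields $(1+M)^{-2}I\preceq\Sigma^*\preceq I$. The upper bound parallels the clipping rule of Liu, Gu and Liu: the optimal local variance never exceeds the reference variance.

**Step 1: stability of the curvature.** We claim that if $\Sigma\succeq\Sigma^*/2$ and $|z|\le1/10$, then
$$e^{-6\Lambda|z|}K(\theta)\preceq K(\theta_z)\preceq e^{6\Lambda|z|}K(\theta).\tag{6}$$

Assume $z\ne0$. Put $Z=(I+U)^{-2}-I$, $b=(I+U)^{-2}m$ and $w^2=|b|^2+\|Z\|_F^2$. Then $w\le\frac52|z|\le\frac14$. In the variable $\xi=C^{-1}(a-\mu)$, the log-density of $\theta_z$ relative to $\theta$ is, up to a constant,
$$\ell=b\cdot\xi-\tfrac12(\xi^\top Z\xi-\operatorname{tr}Z).$$
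For $|t|\le1/(2w)$, let $p_t=e^{t\ell-k(t)}\theta$ be the tilted Gaussian, so that $p_1=\theta_z$. Its covariance is at least $\frac23\Sigma\succeq\Sigma^*/3$, and
$$k(t)=\tfrac{t^2}2\,b^\top(I+tZ)^{-1}b+\tfrac12\big[t\operatorname{tr}Z-\log\det(I+tZ)\big]\in[0,t^2w^2].$$

For a unit vector $u$, define
$$\psi(t)=k(t)+\log\frac{u^\top K(p_t)u}{u^\top K(\theta)u}.$$
Since $f$ is convex, $\partial_u^2f$ is a nonnegative measure. Multiply it by the density of $\theta$ and normalize. Then $\psi$ is the log moment generating function of $\ell$ under the resulting probability measure. So $\psi$ is convex and $\psi(0)=0$. By (5),
$$\psi\big(\pm\tfrac1{2w}\big)\le\tfrac14+\log\big(1+\sqrt3M(1+M)\big)\le\Lambda.$$
Convexity now gives $|\psi(1)|\le2w\Lambda$. Thus $|\psi(1)-k(1)|\le2w\Lambda+w^2\le6\Lambda|z|$, which proves (6).

**Step 2: upper bound.** Suppose also that $K(\theta)\preceq2\Sigma^{-1}$. Let $B(z)\ge0$ be $\mathbb E_{\theta_z}f$ minus its first-order Taylor polynomial at $z=0$. The function $B$ is convex. Write $\tilde K_z=C^\top K(\theta_z)C$. For $|z|\le1/(10\Lambda)$, (6) gives
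$$\tilde K_z\preceq4I,\qquad\|\tilde K_z-\tilde K_0\|_{\rm op}\le17\Lambda|z|.$$
In this range $B(m,0)\le2|m|^2$. The derivative of $\mathbb E_\theta f$ in $\Sigma$ is $K/2$, and the nuclear norm of $U$ is at most $\sqrt d\,\|U\|_F$. Therefore
$$B(0,U)=\int_0^1\Big[\operatorname{tr}\big(U(\tilde K_{(0,tU)}-\tilde K_0)\big)+t\operatorname{tr}\big(U^2\tilde K_{(0,tU)}\big)\Big]dt\le11\sqrt d\,\Lambda\|U\|_F^2.\tag{7}$$
For $|z|\le1/(20\Lambda)$, convexity gives
$$B(z)\le\tfrac12B(2m,0)+\tfrac12B(0,2U)\le22\sqrt d\,\Lambda|z|^2.$$
The Taylor remainder of $G/\alpha$ is $B(z)+\operatorname{tr}U-\log\det(I+U)$. It is therefore at most $23\sqrt d\,\Lambda|z|^2$.

**Step 3: lower bound.** Now take the base point $\theta^*$, where $\tilde K_0=I$, and let $|z|\le1/(10\Lambda)$. By (6), $B(m,0)\ge|m|^2/4$. Convexity and (7) give
$$B(m,U)\ge2B(m/2,0)-B(0,-U)\ge\tfrac18|m|^2-11\sqrt d\,\Lambda\|U\|_F^2.$$
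Both $G$ and its gradient vanish at $\theta^*$, so $G(\theta^*_z)/\alpha\ge B(z)+\|U\|_F^2/3$. Combining the two bounds,
$$|z|^2\le8B(z)+89\sqrt d\,\Lambda\|U\|_F^2\le267\sqrt d\,\Lambda\,G(\theta^*_z)/\alpha.\tag{8}$$

Finally, write an arbitrary Gaussian as $\theta=\theta^*_z$. There are two cases.

- If $|z|\ge1/(20\Lambda)$, then (8) and convexity along the ray give $\kappa G(\theta)/\alpha>2$.
- Otherwise (2) and (8) give $\mathrm{KL}(\theta^*\|\theta)\le\kappa G(\theta)/\alpha$. Also $0.9\,\Sigma^*\preceq\Sigma\preceq1.11\,\Sigma^*$, and (6) gives $K(\theta)\preceq e^{0.3}(\Sigma^*)^{-1}\preceq2\Sigma^{-1}$. So Step 2 applies at $\theta$.

**Lemma 2.** *Every Gaussian $\theta$ satisfies*
$$\min\{\mathrm{KL}(\theta^*\|\theta),\,2\}\le\kappa\,G(\theta)/\alpha.$$
*If $G(\theta)\le\alpha/\kappa$ and $|z|\le1/(20\Lambda)$, then the first-order Taylor remainder of $G(\theta_z)$ at $z=0$ is at most $23\alpha\sqrt d\,\Lambda|z|^2$.*

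### 3.3 Progress at One State

Suppose $\operatorname{gap}_\alpha(\pi)\le\Gamma\le\eta\alpha$. Put
$$W=v_\alpha^*-v_\alpha^\pi,\qquad e=q^*_\alpha-q^\pi_\alpha=\gamma PW .$$
Both take values in $[0,\Gamma]$. At a given state, write $\theta=\pi(s)$ and $\theta^+=\pi^+(s)$, and set
$$G=G(\theta),\qquad G^+=G(\theta^+),\qquad V=\operatorname{Var}_\theta\,e(s,\cdot),\qquad A=\Psi_s(\theta^+)-\Psi_s(\theta).$$
For every Gaussian $\theta'$,
$$\Psi_s(\theta')=v^*_\alpha(s)-G(\theta')-\mathbb E_{\theta'}e,\qquad\text{and in particular}\qquad W=G+\mathbb E_\theta e.\tag{9}$$

We use the Hellinger distance $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. It satisfies $h^2\le\min\{\mathrm{KL},2\}$, so Lemma 2 gives $h(\theta',\theta^*)^2\le\kappa G(\theta')/\alpha$. We also use a standard change of measure: if $0\le Y\le c$, then
$$|\mathbb E_{p'}Y-\mathbb E_pY|\le2h\sqrt{\operatorname{Var}_pY}+c\,h^2.\tag{10}$$
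To prove it, integrate $Y-\mathbb E_pY$ against $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and apply Cauchy–Schwarz.

**STRPO.** Since $G\le\eta\alpha$, Lemma 2 puts $\theta^*$ inside the trust region. By (9) and (10),
$$\Psi_s(\theta^*)-\Psi_s(\theta)\ge G-2\sqrt{\kappa GV/\alpha}-G/200\ge\tfrac12\big(G-8\kappa V/\alpha\big).$$
The point $\theta$ is also feasible. So $A$ is at least the positive part of the right side, minus $\tau$.

**SNPG.** We first bound the curvature of $\mathbb E_{\theta_z}e$ for $|z|\le1/20$. For $t\in[0,1]$ put $S=I+tU$, $\tilde m=S^{-1}m$, $\tilde U=S^{-1}U$ and $y=S^{-1}(\xi-tm)$. Under $\theta_{tz}$ the vector $y$ is standard normal. The first two $t$-derivatives of the log-density of $\theta_{tz}$ are
$$D_1=y\cdot(\tilde m+\tilde Uy)-\operatorname{tr}\tilde U,\qquad D_2=\|\tilde U\|_F^2-|\tilde m+\tilde Uy|^2-2\tilde Uy\cdot(\tilde m+\tilde Uy).$$
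Hence
$$|\partial_t^2\,\mathbb E_{\theta_{tz}}e|\le\Gamma\,\mathbb E(D_1^2+|D_2|)\le6\Gamma\big(|\tilde m|^2+\|\tilde U\|_F^2\big)\le7\Gamma|z|^2.$$
Together with Lemma 2 and (9), this gives, in the Fisher inner product,
$$\Psi_s(\theta_z)-\Psi_s(\theta)\ge\langle g,z\rangle-\tfrac{\alpha\kappa}2\|z\|^2\qquad\text{for }\|z\|\le1/\kappa.\tag{11}$$

By (9), the left side is at most $W\le\eta\alpha$. Taking $z$ of norm $1/\kappa$ along $g$ shows that $\|g\|\le0.51\alpha$. If $\tau\le\eta\alpha$, then $\|\hat g-g\|\le0.1\alpha$, so (11) applies to the SNPG step. It gives
$$A\ge\frac{\|g\|^2-\|\hat g-g\|^2}{2\alpha\kappa}\ge\frac{\|g\|^2}{2\alpha\kappa}-\tau.$$

It remains to bound $\|g\|$ from below. Let $g_G$ be the natural gradient of the one-step gap at $\theta$, and write $\theta^*=\theta_{z^*}$. Convexity gives $G\le\|g_G\|\,\|z^*\|$. By (2) and Lemma 2, $\|z^*\|^2\le4\kappa G/\alpha$. Thus $\|g_G\|^2\ge\alpha G/(4\kappa)$. Since $g=-g_G-g[e]$, (3) yields
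$$\|g\|^2\ge\tfrac12\|g_G\|^2-V\ge\frac{\alpha}{8\kappa}\big(G-8\kappa V/\alpha\big).$$

**Lemma 3.** *Let $\lambda=1/2$ for STRPO and $\lambda=1/(16\kappa^2)$ for SNPG. If $\operatorname{gap}_\alpha(\pi)\le\eta\alpha$ and $\tau\le\eta\alpha$, then at every state*
$$A\ge\lambda\,\big(G-8\kappa V/\alpha\big)_+-\tau.$$

### 3.4 Contraction without the Horizon

We now sum Lemma 3 along trajectories. The obvious bound on the sum of the variances $V$ is $\Gamma^2/(1-\gamma)$, and it would cost us the square root. We show that the sum is at most $3\Gamma^2$.

Keep the hypotheses of Section 3.3, and assume $\tau':=\tau/(1-\gamma)\le\lambda\Gamma/16$. Measure values in units of $\alpha/\kappa$, so that $\Gamma\le1/200$. For a bounded function $u$ of the state, write
$$\langle u\rangle(s)=\mathbb E^{\pi^+}\Big[\sum_t\gamma^tu(s_t)\,\Big|\,s_0=s\Big].$$
Let $W^+=v^*_\alpha-v_\alpha^{\pi^+}$. Telescoping, as in the performance difference lemma, gives
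$$W^+=\langle G^+\rangle,\qquad W=\langle W-\mathbb E_{\theta^+}e\rangle,\qquad W-W^+=\langle A\rangle.$$
By Lemma 3, $W^+\le W+\tau'$.

Let $h=h(\theta,\theta^+)$. The triangle inequality through $\theta^*$ gives $h^2\le2(G+G^+)$. By (9) and (10),
$$|W-\mathbb E_{\theta^+}e-G|\le2h\sqrt V+\Gamma h^2\le8V+\tfrac13(G+G^+).$$
With $X=\langle G+G^+\rangle$, summation gives
$$|W-\langle G\rangle|\le8\langle V\rangle+X/3.\tag{12}$$

To bound $\langle V\rangle$, let $\chi(x)=2\Gamma x-x^2$ on $[0,\Gamma]$. This function is concave, increasing and $2\Gamma$-Lipschitz. It vanishes at $0$ and is at most $\Gamma^2$. Jensen's inequality gives $\gamma P\chi(W)\le\chi(e)$. By (9),
$$\mathbb E_\theta\chi(e)=\chi(\mathbb E_\theta e)-V\le\chi(W)-V.$$
By (10),
$$\mathbb E_{\theta^+}\chi(e)-\mathbb E_\theta\chi(e)\le4\Gamma h\sqrt V+\Gamma^2h^2\le V/2+9\Gamma^2h^2.$$
These three inequalities combine to
$$V/2\le\chi(W)-\gamma\,\mathbb E_{\theta^+}P\chi(W)+18\Gamma^2(G+G^+).$$
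The terms in $\chi$ telescope along $\pi^+$, and we get
$$\langle V\rangle\le2\Gamma^2+36\Gamma^2X.\tag{13}$$

Since $X=\langle G\rangle+W^+$, (12) and (13) imply
$$X\le W+W^++16\Gamma^2+(\tfrac13+288\Gamma^2)X.$$
So $X\le5\Gamma\le1/40$, and (13) becomes $\langle V\rangle\le3\Gamma^2$.

The other direction of (12), together with $W^+\le W+\tau'$, now gives
$$\langle G\rangle\ge W/2-18\Gamma^2-\tau'/4.$$
By Lemma 3,
$$W-W^+\ge\lambda\big(\langle G\rangle-8\langle V\rangle\big)-\tau'\ge\lambda\big(W/2-42\Gamma^2\big)-\tfrac54\tau'.$$
Therefore $W^+\le\big(1-\frac\lambda2+\frac{42\lambda}{200}+\frac{5\lambda}{64}\big)\Gamma\le(1-\lambda/5)\Gamma$.

**Lemma 4.** *If $\operatorname{gap}_\alpha(\pi)\le\Gamma\le\eta\alpha$ and $\tau\le\lambda(1-\gamma)\Gamma/16$, then*
$$\operatorname{gap}_\alpha(\pi^+)\le(1-\lambda/5)\,\Gamma.$$

### 3.5 The Soft Path-Following Algorithms

> **Algorithm 1 (annealed STRPO or SNPG).**
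>
> 1. Set $\pi(s)=N(0,I)$ for all $s$, $\alpha=L\nu/\eta$, and $\Delta=\sqrt{\eta/(12\nu)}$.
> 2. Perform $\lceil11/\lambda\rceil$ updates at temperature $\alpha$, with tolerance $\tau=\lambda(1-\gamma)\eta\alpha/128$.
> 3. If $\alpha\le\varepsilon^2/(4L\nu^2)$, return $\pi$. Otherwise set $\alpha\leftarrow(1-\Delta)\alpha$ and go to step 2.

We check that $\operatorname{gap}_\alpha(\pi)\le\eta\alpha$ whenever step 2 begins. Since $H\le0$, we have $v^*_\alpha\le v^*$. The initial policy has $H=0$, so by (C2) its gap is at most
$$L(R+\sqrt d)/(1-\gamma)\le L\nu=\eta\alpha.$$
Within step 2, apply Lemma 4 with $\Gamma=\max\{(1-\lambda/5)^k,\frac18\}\,\eta\alpha$ for $k=0,1,\dots$. The gap falls to at most $\eta\alpha/8$. By Lemma 1, the gap at the next temperature is at most
$$\eta\alpha/4+3\alpha\nu\Delta^2=\eta\alpha/2\le\eta(1-\Delta)\alpha.$$
This completes the induction.

At the last temperature, compare with the Gaussian control that adds $\sigma\xi_t$ to the optimal action process, where $\sigma=\sqrt{\alpha/L}\le1$. By (C2),
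$$v^*-v^*_\alpha\le\frac{L\sigma\sqrt d+\alpha\big(R^2/2+d\log(1/\sigma)\big)}{1-\gamma}\le\frac\nu2\Big(L\sigma+\frac\alpha\sigma\Big)=\nu\sqrt{L\alpha}\le\frac\varepsilon2.$$
Hence the unregularized value satisfies $v_0^\pi\ge v^\pi_\alpha\ge v^*_\alpha-\eta\alpha\ge v^*-\varepsilon$.

The ratio of the first temperature to the last has logarithm $O(\Lambda)$. So step 2 runs $O(\Lambda/\Delta)=O(\Lambda\sqrt{\kappa\nu})$ times. We arrive at the main result.

**Theorem 1 (soft path-following theorem).** *In every concave MDP, Algorithm 1 returns a Gaussian policy with $v^\pi_0(s)\ge v^*(s)-\varepsilon$ at every state. The number of updates is*
$$O\Big(d^{1/4}\sqrt{\tfrac{d+R^2}{1-\gamma}}\;\Lambda^{5/2}\Big)\ \text{ for STRPO},\qquad O\Big(d^{5/4}\sqrt{\tfrac{d+R^2}{1-\gamma}}\;\Lambda^{17/2}\Big)\ \text{ for SNPG},$$
*with absolute constants.*

Rescaling the actions so that $R\le\sqrt d$ changes only $L$. This gives the bounds in the abstract.

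## 4 Separations

We now remove the ingredients in turn. All updates in this section are exact, and every method starts from $N(0,I)$, as Algorithm 1 does. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

### 4.1 Global Variance

*Global-variance STRPO* maximizes $\sum_s\Psi_s$ under the same statewise trust regions, with one covariance matrix shared by all states.

Take $\gamma=0$, $d=2$ and $\delta=4\varepsilon\le1/2$. Let
$$c(x,y)=\max\{|x|,\,2\delta(1-y)\}+\delta|y|.$$
This function is convex and 2-Lipschitz, and its minimum is $c(0,1)=\delta$. There are four states. Their rewards are $-c$ composed with the four rotations by right angles.

For $\alpha>0$, the update maximizes a strictly concave function of the means and of $\Sigma^{1/2}$ over a convex set. Its solution is unique, so it inherits the symmetries of the square. Thus iterate $k$ has covariance $\sigma_k^2I$, and its means are the rotations of a point $(0,y_k)$.

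By induction $\sigma_k\le1$, since lowering a larger value to $1$ is feasible and improves the objective. By (2), $|y_{k+1}-y_k|\le0.15\,\sigma_k$ and $\sigma_{k+1}\ge0.9\,\sigma_k$.

Suppose $\sigma=\sigma_{k+1}\ge10\delta$, and let $(X,Y)\sim N((0,y),\sigma^2I)$ with $y\ge1/2$. Then
$$\Pr\big(|X|<2\delta(1-Y)\big)\le\frac{4\delta\,\mathbb E(1-Y)_+}{\sigma\sqrt{2\pi}}\le0.15.$$
The derivative in $y$ of the regularized cost is therefore
$$\delta\big(2\Phi(y/\sigma)-1\big)-2\delta\Pr\big(|X|<2\delta(1-Y)\big)+\alpha y\ \ge\ 0.38\,\delta-0.3\,\delta>0.$$
So in this case $y_{k+1}\le\max\{y_k,1/2\}$. If instead $\sigma_{k+1}<10\delta$, then $y_{k+1}\le y_k+10\delta$.

Thus $y_k\le1/2+10\delta k$. By Jensen's inequality the loss is at least $\delta(1-y_k)$, which exceeds $\varepsilon$ while $k<1/(40\delta)$.

**Theorem 2.** *For every $\varepsilon\le1/8$ there is a concave MDP with four states, $d=L=2$ and $R=1$, on which global-variance STRPO needs at least $1/(160\varepsilon)$ updates to become $\varepsilon$-optimal, for every sequence of positive temperatures.*

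With local variance, the same reflection symmetry keeps every covariance diagonal. The separation therefore comes from state dependence alone, and not from correlations between action coordinates.

### 4.2 Zero Temperature

Take one state, $\gamma=0$ and $d=1$. Let $r'(a)=\Phi(-a)-\Phi(-R)$, where $R>0$ solves $\varphi(R)=4\varepsilon$. The reward is concave and 1-Lipschitz, with its maximum at $R=(1+o(1))\sqrt{2\log(1/\varepsilon)}$. Run STRPO with $\alpha=0$.

Put $t=\mu/\sqrt{1+\sigma^2}$. The derivatives of the expected reward in $\mu$ and $\sigma$ are $g$ and $-\sigma K$, where
$$g=\Phi(-t)-\Phi(-R),\qquad K=\varphi(t)/\sqrt{1+\sigma^2}>0.$$
The optimality conditions have a multiplier $\zeta>0$. With $g$ and $K$ evaluated at the new iterate, they read
$$\mu_{k+1}-\mu_k=\sigma_k^2\,g/\zeta,\qquad\sigma_{k+1}^{-2}=\sigma_k^{-2}+K/\zeta.$$
So $\sigma_k$ decreases.

We claim that $\sigma_k^2\le\exp(-(\mu_k)_+^2/8)$. The induction step is immediate unless $\mu_{k+1}>(\mu_k)_+$. In that case $g>0$, and the bound $\Phi(-t)\le\varphi(t)/t$ gives $K/g\ge\mu_{k+1}/2$. Put $u=(\mu_{k+1}-\mu_k)\mu_{k+1}$. The step is at most $0.15\,\sigma_k$, so the induction hypothesis gives $u\le1$. Hence
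$$\sigma_k^2/\sigma_{k+1}^2\ge1+u/2\ge e^{u/4}\ge\exp\big((\mu_{k+1}^2-(\mu_k)_+^2)/8\big),$$
which proves the claim.

While $\mu_k\le R-1$, the loss is at least $r(R)-r(R-1)\ge\varphi(R)/2>\varepsilon$. By the claim, crossing $[R-3,R-1]$ takes at least $e^{(R-3)^2/16}$ steps.

**Theorem 3.** *As $\varepsilon\to0$, there are concave MDPs with one state and $d=L=1$ on which TRPO without entropy needs at least $\varepsilon^{-1/8+o(1)}$ updates, while Algorithm 1 needs $\operatorname{polylog}(1/\varepsilon)$.*

### 4.3 Greedy Policy Iteration

Finally we drop both the entropy and the trust region. Let $\gamma\ge1/2$ and $n=\lfloor1/(1-\gamma)\rfloor$. For $0\le t\le n$ put $w_t=\gamma^{-2t}\le16$. Define $c$ by $2\Phi(c)-1=\gamma$, and put $R=c+1$.

The states are pairs $(t,x)$. Action $a$ leads to $(t+1,a)$, and the process stops after stage $n$. The reward is
$$r((t,x),a)=-w_t|a-x|-32(|a|-R)_+.$$
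Say that a stage is *free* if it plays $x$ clipped to $[-R,R]$, and *capped* if it plays $x$ clipped to $[-c,c]$. Clipping all actions to $[-R,R]$ never lowers the return, so making every stage free is optimal. The MDP is concave with $L=64$.

Under the initial policy, the greedy action at a stage $t<n$ minimizes $|a-x|+\gamma^{-1}\mathbb E|a-\xi|$ plus the penalty. So the first iteration makes these stages capped, and it makes stage $n$ free.

In later iterations, let $b=R$ if stage $t+1$ is free and $b=c$ if it is capped. Inductively the free stages form a final segment, so no cost is paid after stage $t+1$. The action value at stage $t$ is then
$$-w_t|a-x|-\gamma^{-1}w_t(|a|-b)_+-32(|a|-R)_+ .$$
Its unique maximizer is $x$ clipped to $[-b,b]$. Each iteration therefore frees exactly one more stage. While stage $0$ is capped, the loss at the state $(0,R)$ is $1$.

**Theorem 4.** *For every $\gamma\in[1/2,1)$ there is a concave MDP with $d=1$, $L=64$ and $R^2=O(\log\frac1{1-\gamma})$ on which exact policy iteration needs more than $\lfloor1/(1-\gamma)\rfloor$ iterations to become $\frac12$-optimal. Algorithm 1 needs $\tilde O(1/\sqrt{1-\gamma})$.*

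## 5 Conclusion

In concave MDPs, a soft critic and a local Gaussian variance turn standard policy optimization into path following. The number of updates is polylogarithmic in the accuracy and grows as the square root of the horizon. Removing either ingredient from soft TRPO makes the dependence on the accuracy polynomial.

The theorem counts updates, and it requires each update to meet its tolerance at every state. It does not bound the cost of the inner maximization in STRPO, or of generalizing across states with a network. We have not optimized the constants, and we do not claim that the exponents are optimal.
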